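# On Overfitting when Learning the Spectrum of the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Support Vector Machines that learn the eigenvalues of a kernel matrix by maximizing the margin at fixed trace. Bousquet and Herrmann observed that this overfits although the Rademacher complexity is small, and that keeping the eigenvalues in order helps. We determine which constraints on the spectrum prevent overfitting under random label noise. For generic eigenvectors and any convex class of spectra containing the flat one, the test error tends to the Bayes error if and only if the class gains asymptotically no margin on pure noise. If the class is closed under capping of the eigenvalues, the same condition is equivalent to consistency for all eigenvectors. In particular, a partial order on the eigenvalues guarantees consistency exactly when its largest antichain is sublinear in the sample size. Thus the ordered class is consistent for every kernel matrix, and the full spectral class is not.

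## 1 Introduction

A standard way of choosing a kernel from the data is to fix its scale and maximize the margin [5, 11]. In transduction the kernel is a matrix, and one may keep its eigenvectors and learn only its spectrum.

Bousquet and Herrmann [4] showed that freeing the whole spectrum increases the Rademacher complexity by only a logarithmic factor. Yet the resulting classifier overfitted in their experiments, and it did much better when the order of the eigenvalues was kept. They concluded that their complexity bound does not explain this, and asked for an understanding of the order constraint. The constraint was later used for graph kernels [19], and the associated norms were studied in [14].

Sharper bounds for kernel learning followed [16, 6], but they do not answer the question. A hard-margin classifier has no training error. When the labels are noisy, the complexity term of a valid bound therefore cannot vanish, and its order of magnitude does not tell whether the test error tends to the Bayes error.

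This is the situation studied under the name of benign overfitting. For regression with the Euclidean norm, nearly matching necessary and sufficient conditions are known [1]. For general norms there are sufficient conditions with Gaussian features [9], with independent sub-Gaussian features [2], or under uniform convexity [10]. The full spectral class corresponds to the $\ell_1$ norm, which is well understood for Gaussian features [13, 17]. We know of no earlier necessary and sufficient condition covering general constraints on the spectrum, and of no consistency result for the ordered class.

In this paper we give such a condition. Let $\Delta$ be the relative amount by which optimizing over a class of spectra lowers the squared norm of a Gaussian noise vector. We prove the following.

- For generic eigenvectors, margin maximization is consistent if and only if $\Delta\to0$.
- For classes closed under capping, generic eigenvectors are a worst case: $\Delta\to0$ gives consistency for every choice of eigenvectors, with no assumption of randomness or delocalization.
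- For the class defined by a partial order, $\Delta\to0$ if and only if the width of the order is sublinear.

Section 2 fixes the setting. Section 3 treats generic eigenvectors and Section 4 arbitrary ones. In Section 5 we combine the results, and show that the complexity used in [4] can rank a consistent class above one that overfits.

## 2 Maximizing the Margin over a Spectral Class

We use the transductive setting of [4]. There are $N=2n$ points. The training set $S$ is a uniformly random subset of size $n$, and $T$ is its complement. The labels $y$ are obtained from clean labels $y^*\in\{-1,1\}^N$ by independent flips with a fixed probability $p\in(0,1/2)$. A classifier is a vector $f\in\mathbb R^N$, with test error
$$L(f)=\frac1n\sum_{j\in T}1\{y_jf_j\le0\}.$$
Every procedure has $\mathbb EL(f)\ge p$, and we call it *consistent* if $\mathbb EL(f)\to p$. Classes, eigenvectors and clean labels may depend on $N$. The letter $C$ denotes absolute constants, and $C_p$ constants depending on $p$.

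### 2.1 The procedure

A *class of spectra* is a compact convex set $\Lambda\subset\{\lambda\ge0:\sum_j\lambda_j=N\}$ that contains the flat spectrum $\mathbf 1=(1,\dots,1)$. Given an orthogonal matrix $U$, the kernel matrices are $U\operatorname{diag}(\lambda)U^t$ with $\lambda\in\Lambda$. With the convention $0/0=0$, put
$$\|\beta\|_\Lambda^2=\min_{\lambda\in\Lambda}\sum_j\frac{\beta_j^2}{\lambda_j},\qquad \Omega(f)=\|U^tf\|_\Lambda .$$
These are norms, and by the minimax theorem the squared dual of $\|\cdot\|_\Lambda$ is $\gamma\mapsto\max_\lambda\sum_j\lambda_j\gamma_j^2$ (see [14]). Cauchy–Schwarz and the choice $\lambda=\mathbf 1$ give
$$\|U^tf\|_1/\sqrt N\le\Omega(f)\le\|f\|. \tag{1}$$

Maximizing the margin over the kernel and the hyperplane means minimizing $\Omega$ over
$$F=\{f: y_if_i\ge1\text{ for all } i\in S\}.$$
From now on $f$ is a solution and $Q=\Omega(f)^2\le n$ is the inverse squared margin. In case of ties, $U^tf$ is chosen by any measurable rule that sees only $S$, the training labels and the training rows of $U$.

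The optimality conditions provide a subgradient $\alpha$ of $\Omega^2/2$ at $f$. It is supported on the active constraints and satisfies $y_i\alpha_i\ge0$. Its dual norm is $\Omega(f)$, so
$$\langle\alpha,f\rangle=Q,\qquad \alpha^tK\alpha\le Q\ \text{ for all $K$ in the class},\qquad\|\alpha\|^2\le Q. \tag{2}$$
If $\lambda$ attains the minimum defining $\Omega(f)$, equality in Cauchy–Schwarz gives $(U^tf)_j=\lambda_j(U^t\alpha)_j$.

We call the clean labels *learnable* if $\Omega(y^*)=o(\sqrt N)$. This says that some kernel in the class fits them with a much larger margin than the identity matrix does.

### 2.2 Two measures of complexity

Let $g$ be a standard Gaussian vector and $\sigma$ a vector of independent signs. Let $\bar\Lambda=\{\min(t\lambda,1):t\ge0,\lambda\in\Lambda\}$ be the set of capped spectra, the minimum being taken in each coordinate. Define
$$\Delta(\Lambda)=1-\frac1N\mathbb E\|g\|_\Lambda^2,\qquad R(\bar\Lambda)=\frac1N\mathbb E\sup_{\nu\in\bar\Lambda}\langle\sigma,\nu\rangle .$$
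Neither quantity depends on $U$. We say that $\Lambda$ is *closed under capping* if every element of $\bar\Lambda$ is a non-negative multiple of an element of $\Lambda$.

**Lemma 1** *If $\Lambda$ is closed under capping, then $\Delta(\Lambda)\ge\frac18\big(R(\bar\Lambda)/2-\sqrt{2/N}\big)_+^2$.*

**Proof:** Let $\nu\in\bar\Lambda$ have mean $\bar\nu$, and let $0\le t\le1$. Then $\lambda=(\mathbf 1+t\nu)/(1+t\bar\nu)$ lies in $\Lambda$, and $1/\lambda_j\le1-t(\nu_j-\bar\nu)+2t^2$. Since $\mathbb E|\sum_j(g_j^2-1)|\le\sqrt{2N}$, we get
$$\Delta(\Lambda)\ge\frac tN\,\mathbb E\sup_{\nu}\sum_j\nu_j(g_j^2-1)-t\sqrt{2/N}-2t^2 .$$
Let $\sigma_j=\pm1$ according to whether $g_j^2$ is above or below its median. The median is less than $1/2$, so $\mathbb E[g_j^2-1\mid\sigma_j]=c\sigma_j$ with $c\ge1/2$. By Jensen's inequality the expected supremum is at least $NR(\bar\Lambda)/2$. It remains to optimize $t$. $\square$

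## 3 Generic Eigenvectors

We speak of *generic eigenvectors* when $U$ is uniform among the orthogonal matrices with first column $u_1=y^*/\sqrt N$, independently of the split and the noise. In this section we assume $\max_{\lambda\in\Lambda}\lambda_1\to\infty$. This is the same as $\Omega(u_1)\to0$, that is, as learnability.

Multiplying rows of $U$ by signs, we may take $y^*=\mathbf 1$. Let $S_+$ and $S_-$ be the training points with label $1$ and $-1$. With high probability (meaning probability tending to one), both have at least $pn/2$ elements. We condition on such $S_\pm$. The notation $o(\cdot)$ is understood in probability.

We write $x'$ for the projection of $x$ on $\mathbf 1^\perp$, and $f=b\mathbf 1+f'$. On one of the sets $S_\pm$ we have $|f_i'|\ge1+|b|$. Hence $f'\neq0$ and
$$\|f\|\le C_p\|f'\|. \tag{3}$$
For a fixed unit vector $x\perp\mathbf 1$, the vector $U^tx$ has the law of $(0,g_2,\dots,g_N)$ divided by its length. That vector is within $o(1)$ of $g/\sqrt N$. By (1) and Gaussian concentration,
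$$\Omega(x)^2=1-\Delta(\Lambda)+o(1). \tag{4}$$

### 3.1 Classes that overfit

**Theorem 1** *For generic eigenvectors, if $\Delta(\Lambda)\ge\Delta_0>0$ along a sequence of sample sizes, then along this sequence*
$$\liminf\mathbb EL(f)\ge p+c(p,\Delta_0),\qquad\text{where } c(p,\Delta_0)>0 .$$

**Proof:** Let $z=f+\alpha$, and let $t_j=\lambda_j/(1+\lambda_j)$ for an optimal $\lambda$. Then $(U^tf)_j=t_j(U^tz)_j$, so $\|f'\|\le\|z'\|$. Divide $f$, $\alpha$, $z$ and $F$ by $\|z'\|$. After this rescaling $\|z'\|=1$, and (1)–(3) give $\|\alpha\|\le\Omega(f)\le\|f\|\le C_p$.

Let $m$ be the mean of $f$ on $T$. Let $w$ equal $f-m$ on $T$ and zero on $S$. Put
$$s=\|w\|,\qquad\theta=\langle f',z'\rangle\in[0,1],\qquad\kappa=\|f'-\theta z'\|.$$
We show that the test predictions cannot be nearly constant, that is, that $s$ is bounded below.

*Step 1. For each $\kappa_0\in(0,1)$ there is $s_0\in(0,\kappa_0/16]$ such that, with high probability, $s\le s_0$ implies $\kappa\le\kappa_0$.*

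Let $P(\zeta)$ be the minimizer over $\beta$ of $\|\beta\|_\Lambda^2+\|\zeta-\beta\|^2$. This proximal map is 1-Lipschitz and does not depend on $U$. Since $\alpha$ is a subgradient, $U^tf=P(U^tz)$.

For $A\subset S$, consider the pairs of vectors in which the first is constant on each of $T$, $A\cap S_+$ and $A\cap S_-$, and the second is supported on $A$. They form a linear space of dimension at most $(n-|A|+3)+|A|=n+3$. If $A$ is the active set, this space contains $(f-w,\alpha)$, whose norm is at most $C_p$. Take an $s_0$-net of the ball of that radius in each of these spaces. This gives at most $2^n(C_p/s_0)^{n+3}$ pairs, chosen independently of $U$.

Suppose $s\le s_0$ and $\kappa>\kappa_0$. Some pair $(\tilde f,\tilde\alpha)$ of the net, with $\tilde z=\tilde f+\tilde\alpha$, has $\|\tilde f-f\|\le2s_0$ and $\|\tilde z-z\|\le3s_0$. Therefore
$$\|U^t\tilde f-P(U^t\tilde z)\|\le5s_0. \tag{5}$$
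The projection of $\tilde f'$ on $\tilde z'$ has a coefficient of modulus at most 2. So the distance from $\tilde f$ to $\operatorname{span}(\mathbf 1,\tilde z)$ is at least $\kappa_0-8s_0\ge\kappa_0/2$.

Fix a pair of the net with this distance property and with $\tilde z'\ne0$. Given $U^t\tilde z$, the vector $U^t\tilde f$ is uniform on a sphere of dimension $N-3$ and radius at least $\kappa_0/2$. Thus (5) has probability at most $(Cs_0/\kappa_0)^{2n-3}$. The union bound
$$2^n(C_p/s_0)^{n+3}(Cs_0/\kappa_0)^{2n-3}$$
tends to zero when $s_0/\kappa_0^2$ is small enough in terms of $p$.

*Step 2. There is $\kappa_0>0$, depending only on $\Delta_0$, such that $\max(s,\kappa)>\kappa_0$ with high probability.*

Suppose $s,\kappa\le\kappa_0$. We have $|\langle\alpha,u_1\rangle|\le\Omega(f)\Omega(u_1)=o(1)$ and $\Omega(f)=\Omega(f')+o(1)$. Using $\langle\alpha,f\rangle=\Omega(f)^2$ and $\|f'\|^2=\theta^2+\kappa^2$, we obtain
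$$\Omega(f')^2=\langle f',\alpha'\rangle+o(1)=\theta(1-\theta)-\kappa^2+o(1). \tag{6}$$
Hence $1-\theta=\langle\alpha',z'\rangle\le\|\alpha\|\le\Omega(f)\le\frac12+o(1)$. In particular $\|f'\|\ge\theta\ge1/3$.

Kashin's theorem [15, Ch. 6] states that, with high probability, all vectors in a uniformly random subspace of $\mathbb R^d$ of dimension at most $2d/3$ satisfy $\|x\|_1\ge c\sqrt d\,\|x\|$, where $c>0$ is absolute. Apply it to the image under $U^t$ of the vectors of $\mathbf 1^\perp$ that are constant on $T$. This space has dimension $n$, and $f'-w$ is such a vector. By (1), $\Omega(f')$ is at least an absolute positive constant when $\kappa_0$ is small. By (6), so is $1-\theta$.

Put $\rho=\theta/(1-\theta)$. Then $f'-\rho\alpha'=(f'-\theta z')/(1-\theta)$, so
$$\|(f-\rho\alpha)-b\mathbf 1\|\le C\kappa+o(1).$$
As $-\alpha$ is an outer normal of $F$ at $f$, the Euclidean projection of $f-\rho\alpha$ on $F$ is $f$. The projection of $b\mathbf 1$ on $F$ is constant on each of $T$, $S_+$ and $S_-$. Projections are contractions. Hence $f'$ lies within $C\kappa+o(1)$ of the plane $V$ formed by the vectors of $\mathbf 1^\perp$ that are constant on these three sets.

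The plane $V$ does not depend on $U$. By a finite net, (4) holds uniformly on its unit circle. Comparing with (6) gives
$$\theta(1-\theta)\le(1-\Delta_0)\theta^2+C\kappa+o(1).$$
Since $\theta\ge1/3$ and $1/(2-\Delta_0)\ge\frac12+\frac{\Delta_0}4$, we get $\theta\ge\frac12+\frac{\Delta_0}5$ when $\kappa_0$ is small.

Now we use the trace. By concavity the $t_j$ have mean at most $1/2$. By Markov's inequality, $J=\{j:t_j\le\frac12+\frac{\Delta_0}{10}\}$ has at least $\Delta_0N/6$ elements. From $\kappa^2=\sum_j(t_j-\theta)^2(U^tz')_j^2$ we deduce
$$\|(U^tf')_J\|\le\|(U^tz')_J\|\le10\kappa/\Delta_0 .$$
On the other hand, for a fixed unit vector $x\in V$, the $\lceil\Delta_0N/6\rceil$ coordinates of $U^tx$ of smallest modulus have a norm that tends to a positive constant depending only on $\Delta_0$. This follows from the law of large numbers for $g$. That norm is 1-Lipschitz in $x$, so the convergence is uniform on the unit circle of $V$. Since $\|f'\|\ge1/3$ and $f'$ is within $C\kappa+o(1)$ of $V$, we reach a contradiction for small $\kappa_0$.

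*Step 3.* By the first two steps, with high probability $s>s_0$. Then $\sqrt n\,|m|\le\|f\|\le M\|w\|$ with $M=C_p/s_0$.

Let $O$ be an independent uniform orthogonal map of $\mathbb R^T$ that fixes the constants. Applying $O$ to the test rows of $U$ changes neither the law of $U$ nor the coefficients $U^tf$. It turns the test predictions into $m+(Ow)_j$. Each $\sqrt n\,(Ow)_j/\|w\|$ converges in law to a standard Gaussian. So the expected fraction of negative test predictions is at least $\Phi(-M)-o(1)$, where $\Phi$ is the Gaussian distribution function.

A negative prediction is wrong with probability $1-p$, and any prediction is wrong with probability at least $p$. The theorem follows with $c(p,\Delta_0)=(1-2p)\Phi(-M)$. $\square$

### 3.2 Classes that do not overfit

The converse uses Gordon's theorem [7], in the spirit of [9]. Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^N$ with $\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle\le\sqrt{k-1}-t$, where $t>0$. The theorem says that the kernel of a $k\times N$ standard Gaussian matrix meets $\mathcal T$ with probability at most $e^{-t^2/2}$.

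**Lemma 2** *Assume $\Delta(\Lambda)\to0$. For each $\epsilon>0$ there is $c>0$ such that the following holds for large $N$. Let $E$ be a fixed subspace of $\mathbf 1^\perp$ of codimension $k\in[N/4,N/2]$, and let $x_0\in\mathbf 1^\perp$ be non-zero and orthogonal to $E$. With probability at least $1-e^{-cN}$, all $x\in x_0+E$ satisfy*
$$\Omega(x)\ge\big(\|x_0\|^2+\tfrac14\|x-x_0\|^2\big)^{1/2}-\epsilon\|x\|.$$

**Proof:** We may take $\|x_0\|=1$ and $\epsilon$ small. Let $\gamma$ have dual norm one and satisfy $\langle\gamma,g\rangle=\|g\|_\Lambda$. Then $\|\gamma\|\le1$, so
$$\big\|g-\|g\|\gamma\big\|^2\le2(\|g\|^2-\|g\|_\Lambda^2). \tag{7}$$
For $x\in\mathbb R^{N-1}$ write $\|x\|_\Lambda=\|(0,x)\|_\Lambda$. Let $\mathcal T$ consist of the unit vectors $(t,x)$ with $\|x\|_\Lambda\le\sqrt{k/N}-\epsilon$. Splitting $g$ as in (7), we see that the Gaussian width of $\mathcal T$ is at most $\sqrt k-\epsilon\sqrt N+\sqrt{2N\Delta(\Lambda)}+1$.

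Let $G$ be a $k\times N$ Gaussian matrix and $\mathcal A=\{x:G(1,x)=0\}$. By Gordon's theorem, outside an event of exponentially small probability,
$$\|x\|_\Lambda\ge(\sqrt{k/N}-\epsilon)\sqrt{1+\|x\|^2}\qquad\text{for all }x\in\mathcal A.$$
Let $r$ be the distance from the origin to $\mathcal A$. Then $1/(1+r^2)$ is the squared length of the projection of the first basis vector on $\ker G$. It is within $\epsilon$ of $1-k/N$, again outside an exponentially small event. So $1+r^{-2}=N/k+O(\epsilon)$, and every $x\in\mathcal A/r$ satisfies
$$\|x\|_\Lambda\ge(\sqrt{k/N}-\epsilon)\sqrt{r^{-2}+\|x\|^2}\ge\Big(1+\frac kN(\|x\|^2-1)\Big)^{1/2}-C\epsilon\|x\|.$$
By rotation invariance, $\mathcal A/r$ has the law of $U^t(x_0+E)$ with its zero first coordinate removed. Replacing $\epsilon$ by $\epsilon/C$ finishes the proof. $\square$

**Theorem 2** *For generic eigenvectors, if $\Delta(\Lambda)\to0$, then margin maximization is consistent.*

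**Proof:** Let $\hat\mu$ be the mean training label. Let $a$ equal $y-\hat\mu$ on $S$ and zero on $T$. Then $a\perp\mathbf 1$, and $p\le y_ia_i\le2$ on $S$.

Write $f=\hat\mu\mathbf 1+a+\xi$. Feasibility gives $y_i\xi_i\ge0$ on $S$. Hence $\langle a,\xi\rangle\ge p\|\xi_S\|_1$ and $\|f'\|\ge\|a\|\ge p\sqrt n$. Since $\hat\mu\mathbf 1+a$ is feasible, (1) and (3) give
$$\Omega(f')\le\|a\|+o(\|f'\|). \tag{8}$$
By (4) and the computation (7), a norming functional of $a$ for $\Omega$ is within $o(1)$ of $a/\|a\|$. Applying it to $f'=a+\xi'$ gives $\Omega(f')\ge\|a\|+\langle a,\xi\rangle/\|a\|-o(\|f'\|)$. With (8) we obtain
$$\|\xi_S\|_1=o(\sqrt n\,\|f'\|). \tag{9}$$

Fix a small $\epsilon$, and take $c$ from Lemma 2. Choose $0<\delta\le\epsilon^2$ so that, for large $N$, there are at most $e^{cN/2}$ sets $A\subset S$ of size $\lceil\delta n\rceil$. For each of them let $E_A$ be the projection of $\mathbb R^{T\cup A}$ on $\mathbf 1^\perp$. Its orthogonal complement in $\mathbf 1^\perp$ consists of the vectors supported on $S\setminus A$ with zero sum, and has dimension $n-|A|-1$. The projection $a_A$ of $a$ on this complement satisfies $\|a-a_A\|\le4\sqrt{|A|}$. With high probability Lemma 2 holds for all the affine spaces $a_A+E_A=a+E_A$.

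Now let $A$ index the entries of $\xi_S$ of largest modulus. The remaining entries have Euclidean norm at most $\|\xi_S\|_1/\sqrt{\delta n}$. By (9), $f'$ is within $o(\|f'\|)$ of $a+E_A$. Lemma 2 and (8) then give
$$\big(\|a\|^2+\tfrac14\|\xi'\|^2\big)^{1/2}\le\|a\|+C_p\epsilon\,(\|a\|+\|\xi'\|),$$
so $\|\xi'\|\le C_p\sqrt\epsilon\,\|a\|$. As $\epsilon$ is arbitrary, $\|\xi'\|=o(\sqrt n)$. By (9) the mean of $\xi$ is $o(1)$ as well, so $\|\xi\|=o(\sqrt n)$.

On $T$ we have $f=\hat\mu+\xi$, and $\hat\mu\to1-2p>0$. Thus all but $o(n)$ test predictions are positive. $\square$

## 4 Arbitrary Eigenvectors

We now fix any orthogonal $U$. Rotations are no longer available, and we use the randomness of the split instead.

### 4.1 General bound

Let $H(h)$ be the logarithm of the smallest size of a set $\mathcal N\subset\Lambda$ of strictly positive spectra such that every $\lambda\in\Lambda$ satisfies $\lambda\le(1+h)\tilde\lambda$ for some $\tilde\lambda\in\mathcal N$. We identify the elements of $\mathcal N$ with their kernel matrices. Throughout, $0<\epsilon\le1/8$ and $h=\epsilon^6$.

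For a positive definite $K$, put $\|x\|_K^2=x^tK^{-1}x$ and $d_j=\max(K_{jj},1/2)$. Let $\ell(t)=\min(2,(1-t)_+)^2$. This function is non-increasing and 4-Lipschitz. If $[t]$ denotes $t$ clipped to $[-1,1]$, then $\ell(y_jf_j)=(y_j-[f_j])^2$.

In this subsection the labels are fixed. Multiplying rows of $U$ by signs, we take them all equal to 1. For a set $B$ of points, let $f^B$ minimize $\|x\|_K^2$ subject to $x\ge1$ on $B$, and let $Q_B$ be the minimum. Since $f^B$ is a projection on a convex set,
$$\|x-f^B\|_K^2\le\|x\|_K^2-Q_B\qquad\text{whenever }x\ge1\text{ on }B. \tag{10}$$

The next lemma combines the perceptron cover of Zhang [18] with the fact that inactive constraints can be removed, which underlies stable compression [3].

**Lemma 3** *Fix $K$. There is a set function $Z$ such that, for all $B$ and all $x$ with $x\ge1$ on $B$,*
$$\sum_{j=1}^N\frac{(\ell(x_j)-\ell(f_j^B))_+}{d_j^2}\le C\big(\epsilon N+\epsilon^{-3}\|x-f^B\|_K^2+Z(B)\big).$$
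*Moreover $\mathbb Ee^{Z(B)}\le e^{2hN}$ whenever the points belong to $B$ independently, each with probability at least $1/4$.*

**Proof:** Let $\phi_j$ be the $j$-th column of $K$ divided by $\sqrt{d_j}$. Then $\|\phi_j\|_K\le1$ and $\langle r,\phi_j\rangle_K=r_j/\sqrt{d_j}$. For $a\in\mathbb Z^N$ define
$$r^a=\epsilon\sum_ja_j\phi_j,\qquad b^a_j=r^a_j+\epsilon\sqrt{d_j},$$
$$D_a=\{j:b_j^a<0\},\qquad W_a=\{j\in D_a:f_j^{B\setminus D_a}+b_j^a<1\},$$
and set
$$e^{Z(B)}=\sum_{a\in\mathbb Z^N}(h/e)^{\|a\|_1}(4/3)^{|W_a|}\,1\{W_a\cap B=\emptyset\}.$$
The set $W_a\subset D_a$ is determined by $B\setminus D_a$. Given the latter, it misses $B$ with probability at most $(3/4)^{|W_a|}$. Hence $\mathbb Ee^Z\le\big(\frac{1+h/e}{1-h/e}\big)^N\le e^{2hN}$.

Let $r=x-f^B$, and start from $a=0$. While some $j$ has $|r_j-r_j^a|>\epsilon\sqrt{d_j}$, change $a_j$ by one in the direction of $r_j-r_j^a$. Each step lowers $\|r-r^a\|_K^2$ by more than $\epsilon^2$. We end with $\|a\|_1\le\|r\|_K^2/\epsilon^2$ and $r_j\le b_j^a\le r_j+2\epsilon\sqrt{d_j}$ for all $j$.

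On $B\cap D_a$ we have $f^B_j>x_j\ge1$. These constraints are inactive, so $f^{B\setminus D_a}=f^B$. On $W_a$ we then have $x_j\le f_j^B+b_j^a<1$, so $W_a$ misses $B$. The definition of $Z$ gives
$$|W_a|\le4\big(\|a\|_1\ln(e/h)+Z(B)\big),$$
where $\ln(e/h)\le6/\epsilon$. Each $j\in W_a$ contributes at most 16 to the sum in the lemma. For $j\notin W_a$ we have $x_j\ge\min(f_j^B,1)-2\epsilon\sqrt{d_j}$, so $j$ contributes at most $8\epsilon d_j^{-3/2}\le23\epsilon$. $\square$

We next delete a few training points at random and put them back one at a time. The deletion is bounded through the dual, as in the leave-one-out bound of [8]. The reinsertion is an online argument, as in [12].

**Lemma 4** *Suppose $|\mathcal N|\le e^{hN}$. For any $U$ and any fixed labels, the following holds with probability at least $1-2(N+1)e^{-hN}$ over the split. For every $K\in\mathcal N$ with $\|f\|_K^2\le(1+h)Q$,*
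$$\sum_{j\in T}\frac{\ell(y_jf_j)}{d_j^2}\le Q+C\epsilon N .$$

**Proof:** Fix $K\in\mathcal N$, and put $\delta=\epsilon^4$ and $\delta_i=\delta/d_i\le2\delta$. Define growing random sets $(B_t)_{0\le t\le1}$ as follows. Independently for each $i$, the point $i$ lies in $B_0$ with probability $(1-\delta_i)/2$. Otherwise it enters after an exponential time of rate $\rho_i=\ln(1+\delta_i)$.

Then $B_1$ is uniform over all subsets. Given $B_1$, the set $B_0$ is obtained by deleting each $i\in B_1$ independently with probability $\delta_i$. Every $B_t$ satisfies the hypothesis of Lemma 3.

When $i$ enters $B$, (10) and $|x_i|^2\le K_{ii}\|x\|_K^2$ show that $Q_B$ grows by at least $z_i(B)=\ell(f_i^B)/d_i\in[0,8]$. The variable
$$\exp\Big(-\epsilon\sum_{i\text{ enters at }t\in(0,1]}z_i(B_{t-})+\int_0^1\sum_{i\notin B_t}\rho_i\big(1-e^{-\epsilon z_i(B_t)}\big)dt\Big)$$
has mean one, because it is the likelihood ratio of the chain with rates $\rho_ie^{-\epsilon z_i}$. Also $\rho_i\ge(1-\delta)\delta_i$ and $1-e^{-\epsilon z_i}\ge(1-4\epsilon)\epsilon z_i$. Therefore $\mathbb Ee^X\le1$, where
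$$X=\epsilon\Big((1-5\epsilon)\,\delta\int_0^1\sum_{i\notin B_t}\frac{\ell(f_i^{B_t})}{d_i^2}\,dt-(Q_{B_1}-Q_{B_0})\Big).$$

Write $\mathbb E_S$ for the expectation given $B_1=S$. The law of $S$ has density at most $N+1$ with respect to the law of $B_1$. We apply Jensen's inequality, Markov's inequality and a union bound. With the stated probability, all $K\in\mathcal N$ satisfy
$$\mathbb E_SX\le2hN,\qquad\mathbb E_S\int_0^1Z(B_t)\,dt\le4hN. \tag{11}$$

Fix such an $S$, and a $K$ as in the statement. Let $\tilde\alpha_i=\alpha_i1\{i\in B_0\}/(1-\delta_i)$, so that $\mathbb E_S\tilde\alpha=\alpha$. Weak duality gives $Q_{B_0}\ge2\sum_i\tilde\alpha_i-\tilde\alpha^tK\tilde\alpha$. We have $\sum_i\alpha_i=\langle\alpha,f\rangle$, so (2) gives
$$\mathbb E_SQ_{B_0}\ge2Q-\alpha^tK\alpha-\sum_i\frac{\delta_iK_{ii}}{1-\delta_i}\alpha_i^2\ge Q-\frac{\delta}{1-2\delta}Q .$$
Hence $\mathbb E_S[\|f\|_K^2-Q_{B_0}]\le(1+\epsilon)\delta Q$. By (10), the same bound holds for $\mathbb E_S[Q_{B_1}-Q_{B_0}]$ and for $\mathbb E_S\|f-f^{B_t}\|_K^2$.

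The first part of (11), with $Q\le n$ and $h=\epsilon^2\delta$, now gives
$$\mathbb E_S\int_0^1\sum_{j\in T}\frac{\ell(f_j^{B_t})}{d_j^2}\,dt\le\frac{(1+\epsilon)Q+2\epsilon N}{1-5\epsilon}\le Q+C\epsilon N .$$
By Lemma 3 and the second part of (11), replacing $f^{B_t}$ by $f$ costs at most $C(\epsilon+\epsilon^{-3}\delta+h)N\le C\epsilon N$. $\square$

### 4.2 Consistency for all eigenvectors

**Lemma 5** *If $R(\bar\Lambda)\to0$, then $H(h)=o(N)$ for each fixed $h>0$.*

**Proof:** Truncate $g$ at a level $t$ and use the contraction principle. This bounds the Gaussian width of $\bar\Lambda$ by $tNR(\bar\Lambda)+N\,\mathbb E(|g_1|-t)_+$, so the width is $o(N)$. Sudakov's inequality [15, Ch. 5] bounds the logarithm of the covering number at radius $r$ by $C(\text{width}/r)^2$. Hence, for each fixed $c>0$, the set $\bar\Lambda$ has a Euclidean $c\sqrt N$-net of size $e^{o(N)}$.

Choose $\eta>0$ with $e^{2\eta}(1+\eta)\le1+h$, and let $\varphi(x)=\eta^{-1}\ln(\eta+x)$ act on each coordinate. If $\lambda,\tilde\lambda\in\Lambda$ and $\|\varphi(\lambda)-\varphi(\tilde\lambda)\|_\infty\le2$, then
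$$\lambda\le(1+h)\,\frac{\tilde\lambda+\eta\mathbf 1}{1+\eta},$$
and the last fraction is a positive element of $\Lambda$. So it suffices to divide $\Lambda$ into $e^{o(N)}$ cells on which $\varphi$ varies by at most 2 in each coordinate.

Fix $u\in(0,1)$ and put $M=1/(\eta u)$. Beyond $M$ the slope of $\varphi$ is at most $u$, so $\|\varphi(\lambda)-\varphi(\min(\lambda,M))\|_1\le uN$. Moreover $\min(\lambda,M)\in M\bar\Lambda$, and $\varphi$ is Lipschitz. Hence each $\varphi(\lambda)$ is within $\ell_1$ distance $2uN$ of one of $e^{o(N)}$ centers.

Round the difference towards zero. The result is an integer vector of $\ell_1$ norm at most $2uN$, and there are at most $\exp(CuN\ln(e/u))$ of these. Spectra with the same center and the same integer vector form a cell. As $u$ is arbitrary, the lemma follows. $\square$

**Theorem 3** *If $R(\bar\Lambda)\to0$, then margin maximization is consistent for all eigenvectors, all learnable clean labels and all $p\in(0,1/2)$.*

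**Proof:** Fix $\epsilon$. By Lemma 5, for large $N$ we can take $|\mathcal N|\le e^{hN}$. Using the training data only, choose $K\in\mathcal N$ with $\|f\|_K^2\le(1+h)Q$. Such a $K$ exists by the definition of $\mathcal N$.

Put $\mu=1-2p$ and $q=1-\mu^2$. The vector equal to $y$ on $S$ and to $\mu y^*$ on $T$ is feasible. By (1), $\sqrt Q\le\Omega(y^*)+\|(y-\mu y^*)_S\|$, and therefore $\mathbb EQ/n\le q+o(1)$.

Let $\xi_j=[f_j]-\mu y_j^*$. Given the training data, $\ell(y_jf_j)$ has mean $q+\xi_j^2$ for $j\in T$. The terms in Lemma 4 are bounded, so that lemma gives
$$\mathbb E\,\frac1n\sum_{j\in T}\frac{q+\xi_j^2}{d_j^2}\le q+C\epsilon+o(1). \tag{12}$$

It remains to remove the weights, and the trace constraint does this. For $x\ge0$ and $|\xi|\le2$,
$$\frac{q+\xi^2}{\max(x,1/2)^2}\ge q\big(3-2\min(x,2)\big)+\frac{q\xi^2}4. \tag{13}$$
Indeed, for $x\le2$ the weight is at least $3-2x$ and at least $1/4$, while for $x>2$ the right side is not positive.

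For each matrix of $\mathcal N$, the numbers $\min(K_{jj},2)$ have mean at most 1 over all $N$ points. Hoeffding's inequality for sampling without replacement, and the maximal inequality over $\mathcal N$, give
$$\mathbb E\,\frac1n\sum_{j\in T}\min(K_{jj},2)\le1+C\sqrt h .$$
Inserting this and (13) in (12), we find $\mathbb E\frac1n\sum_{j\in T}\xi_j^2\le C\epsilon/q+o(1)$. As $\epsilon$ is arbitrary, the left side tends to zero. Finally, $y_j^*f_j\le0$ implies $|\xi_j|\ge\mu$. $\square$

*Remark:* The proof shows more than consistency. Although $f$ fits every noisy training label, its clipped test values converge in mean square to the conditional means $(1-2p)y_j^*$.

## 5 Constraining the Spectrum

We can now state the characterization.

**Theorem 4** *Let $\Lambda$ be closed under capping, with $\max_{\lambda\in\Lambda}\lambda_1\to\infty$. The following are equivalent.*

1. *Margin maximization is consistent for all eigenvectors, all learnable clean labels and all $p\in(0,1/2)$.*
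2. *It is consistent for generic eigenvectors and one value of $p\in(0,1/2)$.*
3. $\Delta(\Lambda)\to0$.
4. $R(\bar\Lambda)\to0$.

**Proof:** Apply the first statement to a nearly worst sequence of matrices $U$ with first column $y^*/\sqrt N$. The convergence is then uniform over such $U$, which gives the second. The second implies the third by Theorem 1. The third implies the fourth by Lemma 1, and the fourth implies the first by Theorem 3. $\square$

Let $\preceq$ be a partial order on $\{1,\dots,N\}$, numbered so that 1 is a maximal element. Consider all spectra of trace $N$ with $\lambda_i\le\lambda_j$ whenever $i\preceq j$. This class is closed under capping and contains $(N,0,\dots,0)$. Let $\omega$ be the *width* of the order, that is, the largest size of a set of pairwise incomparable indices (an antichain).

**Corollary 1** *For the class defined by a partial order, the statements of Theorem 4 hold if and only if $\omega=o(N)$.*

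**Proof:** The set $\bar\Lambda$ consists of the monotone vectors in $[0,1]^N$. It is the convex hull of the indicators of the upward closed sets. Such a set is determined by its minimal elements, which form an antichain. So there are at most $(eN/\omega)^\omega$ such sets, and the maximal inequality gives
$$R(\bar\Lambda)\le\sqrt{2(\omega/N)\ln(eN/\omega)}.$$
Conversely, fix an antichain of size $\omega$. Take all indices strictly above one of its elements, and add those of its elements that have $\sigma_j=1$. This set is upward closed, which gives $R(\bar\Lambda)\ge\omega/(2N)$. $\square$

*Remark:* The full spectral class of [4] has width $N$, and $\Delta\to1-2/\pi$. For generic eigenvectors it overfits at every noise rate, even though the clean labels are an eigenvector.

The ordered class $\lambda_1\ge\dots\ge\lambda_N$ has width 1. If $P_k$ projects on the first $k$ eigenvectors, then $\Omega(y^*)\le\sqrt k+\|y^*-P_ky^*\|$. So this class is consistent for any kernel matrix whose leading $o(N)$ eigenvectors approximate the clean labels in mean square. Theorem 3 also covers its subclass of polynomials with non-negative coefficients used in [4], provided a constant term is allowed.

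*Remark:* At a fixed margin, the complexity in [4] is proportional to $\mathbb E\sup_K\sqrt{\sigma^tK\sigma}$, which equals $\sqrt N$ for the identity. This quantity can rank two classes in the wrong order.

First leave the top $\lfloor\sqrt N\rfloor$ eigenvalues unordered, above a chain formed by the others. This class is consistent. It contains $Nu_ju_j^t$ for each of the first $\lfloor\sqrt N\rfloor$ eigenvectors $u_j$. For generic eigenvectors its complexity is therefore of order $\sqrt{N\ln N}$, like that of the full class.

Next order the top $N/2$ eigenvalues and leave the others unordered below them. This class overfits. Its matrices are convex combinations of the $NP_k/k$ and of matrices of operator norm at most 2. The variable $\|P_k\sigma\|^2$ has mean $k$ and variance at most $2k$. Summing the deviations over dyadic $k$ gives $\mathbb E\max_k\|P_k\sigma\|^2/k\le C$. The complexity is thus $O(\sqrt N)$, like that of a single kernel.

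## 6 Conclusion

We have characterized when maximizing the margin over the spectrum overfits under random label noise. What decides it is whether the class can lower the norm of pure noise by a constant factor. Keeping the order of the eigenvalues prevents this, and so does any partial order of sublinear width. The particular order carries the prior knowledge, since it determines which labels are learnable, while its width determines whether noise does harm.

Our results have three limits. The noise rate is the same at all points. The lower bound concerns generic eigenvectors, and does not decide what happens for a given basis such as the Fourier basis. For classes not closed under capping, the generic case is settled by Theorems 1 and 2, but for arbitrary eigenvectors we only know that $\Delta(\Lambda)\to0$ is necessary and $R(\bar\Lambda)\to0$ is sufficient.
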